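# A $(2-n^{-o(1)})$-Approximation Algorithm for the Uniform Metric Labeling Problem Analyzed by a Multiscale Technique

Claude

*Autonomous unpublished manuscript*

We study the uniform metric labeling problem with $n$ objects and any number of labels. The classical algorithms have factor 2, and the standard linear relaxation cannot certify a factor below $2-2/n$. We give a randomized polynomial-time algorithm whose expected cost, for all sufficiently large $n$, is at most $2-n^{-O(\log\log\log n/\log\log n)}$ times the optimum. For every fixed $\varepsilon>0$, this factor is eventually smaller than $2-n^{-\varepsilon}$. The algorithm rounds a fractional cover by stars and trims the stars with minimum cuts. Under the Unique Games Conjecture, every constant factor below 2 is known to be NP-hard.

Additional Key Words and Phrases: Approximation algorithms, metric labeling, randomized rounding

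## 1. INTRODUCTION

An instance of the *Uniform Metric Labeling Problem (UMLP)* has a set $P$ of $n$ objects, a set $L$ of $m$ labels, assignment costs $c_{ul}$, and symmetric separation costs $w_{uv}$. All costs are nonnegative rationals. We look for a labeling $\phi:P\to L$ that minimizes
$$\sum_{u\in P}c_{u\phi(u)}+\sum_{uv:\,\phi(u)\ne\phi(v)}w_{uv},$$
where $uv$ always denotes an unordered pair. The minimum is denoted by OPT. The problem contains Multiway Cut and models classification tasks such as image restoration.

Kleinberg and Tardos [2002] obtained factor 2 by rounding a linear program. The same factor follows from the formulation of Chekuri et al. [2001], and it holds for the local optima of Boykov et al. [2001]. Better constants are known for very few labels. For example, a coupling of Li and Anantharam [2019, Theorem 3] gives $(m+1)/3$.

Bracht et al. [2006] proposed a greedy algorithm that covers the objects by stars and avoids linear programming. Its factor is $8\log n$, and its running time is estimated experimentally as $O(mn^{3.6})$.

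For unrestricted $m$, there are two obstacles to improving the factor 2. The standard relaxation has integrality gap at least $2-2/n$ [Kleinberg and Tardos 2002]. Moreover, under the Unique Games Conjecture every constant below 2 is NP-hard [Manokaran et al. 2008]. As with Vertex Cover [Karakostas 2009], the remaining question is the size of the lower-order term.

We show that this term is larger than every inverse power of $n$. Our randomized polynomial-time algorithm has expected approximation factor
$$2-n^{-140\,\ln\ln\ln n/\ln\ln n}$$
for all sufficiently large $n$, with no restriction on $m$ or on the costs (Theorem 11). We know of no earlier algorithm for general instances that goes below the gap $2-2/n$. The improvement is in the worst-case factor and is asymptotic. Our algorithm solves linear programs and does not compete with the greedy algorithm in speed.

We use several known tools. Covering by stars comes from Bracht et al. [2006], and the basic rounding is that of Kleinberg and Tardos, written with exponential clocks as in Buchbinder et al. [2013]. Our minimum cuts are variants of the expansion moves of Boykov et al. [2001]. We also use a decomposition into expanders [Kannan et al. 2004], a spreading constraint in the spirit of Even et al. [2000], the embedding of Bourgain [1985], and the random partitions of Călinescu et al. [2005]. Weighting scales by the sizes of balls is inspired by Fakcharoenphol et al. [2004] and Krauthgamer et al. [2005]. The new steps are to show that trimming gains on every cover that is *rigid*, and to construct such a cover at no extra cost.

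Section 2 analyzes the rounding of covers. Section 3 presents the algorithm for the UMLP, and Subsection 3.3 compares its factor with the known lower bounds. Section 4 contains concluding remarks.

## 2. A MULTISCALE ANALYSIS OF A ROUNDING ALGORITHM FOR COVERS BY STARS

For disjoint $A,A'\subseteq P$, let $w(A,A')$ be the total separation cost between them, and let $c_l(A)=\sum_{u\in A}c_{ul}$. Weights on objects or stars are extended to sets by summation.

A *star* is a pair $s=(l_s,U_s)$ with $l_s\in L$ and $\emptyset\neq U_s\subseteq P$. A *cover* is a finite family $\mathcal S$ of stars, possibly with repetitions, with weights $y_s>0$ such that the stars containing any given object have total weight exactly 1.

Fix a cover $y$. Give $\mathbb R^{\mathcal S}$ the norm $\|a\|=\sum_s y_s|a_s|$, let $\chi(u)$ be the indicator vector of the stars containing $u$, and put
$$d(u,v)=\|\chi(u)-\chi(v)\|\le 2.$$
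The stars containing exactly one of $u,v$ weigh $d(u,v)$, and those containing at least one weigh $1+d(u,v)/2$. For $u\in R\subseteq P$, define
$$\bar c_u=\sum_{s:\,u\in U_s}y_sc_{ul_s},\qquad \mu_R(u)=\bar c_u+\frac12\sum_{v\in R}w_{uv}d(u,v).$$
Write $\mu=\mu_P$. The *value* of the cover is $B=\mu(P)=\sum_u\bar c_u+\sum_{uv}w_{uv}d(u,v)$. Exchanging sums gives
$$\sum_s y_s\big(c_{l_s}(U_s\cap R)+w(U_s\cap R,R\setminus U_s)\big)=\mu_R(R)=\sum_sy_s\,\mu_R(U_s\cap R).\tag{1}$$

The procedure KT$(y,R)$ gives each star $s$ an independent exponential clock of rate $y_s$. Each object of $R$ takes the label of the first star to ring among those containing it. By the *cost inside* $R$ we mean the assignment costs of $R$ plus the separation costs of the pairs contained in $R$.

LEMMA 1 [Kleinberg and Tardos 2002]. *The expected cost inside $R$ of* KT$(y,R)$ *is at most $\mu_R(R)\le\mu(R)$.*

PROOF. Object $u$ takes a star $s$ containing it with probability $y_s$. Objects $u,v$ take different stars with probability $d(u,v)/(1+d(u,v)/2)\le d(u,v)$. □

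Assume from now on that $B>0$. We modify the procedure by stopping it at time 1 and letting each star discard objects. Figure 1 describes the result.

> ALGORITHM TRIM$(y)$
>
> 1. Run KT$(y,P)$ until time 1. Let $R$ be the set of objects still unlabeled.
> 2. For each star $s$, find $A_s\subseteq U_s\cap R$ maximizing
> $$\operatorname{gain}_s(A)=\mu_R(A)-c_{l_s}(A)-w(A,R\setminus A).$$
> 3. Let $\Gamma=\sum_sy_s\operatorname{gain}_s(A_s)$. Select each $s$ independently with probability $y_s\Gamma/B$.
> 4. For each selected $s$ in turn, give label $l_s$ to the unlabeled objects of $A_s$.
> 5. Label the set $R'$ of remaining objects by KT$(y,R')$, with new clocks.

Fig. 1. Rounding with trimmed stars.

Step 2 takes one minimum cut per star. Step 3 is well defined because $y_s\le1$ and $0\le\Gamma\le\mu_R(R)\le B$. Put
$$G=\mathbb E[\Gamma],\qquad Q=\sum_{uv}w_{uv}d(u,v)^2.$$

LEMMA 2. *The expected cost of* TRIM$(y)$ *is at most $B-Q/8-G^2/(2B)$.*

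PROOF. Condition on Step 1 and let $\theta=\Gamma/B$. If a pair in $R$ receives different labels and is not contained in $R'$, then the first selected set $A_s$ that meets it contains exactly one of its objects. For $u\in R$, let $q_u=\sum_{s:\,u\in A_s}y_s\le1$. Then
$$\Pr[u\in R']\le e^{-\theta q_u}\le1-\theta q_u+\theta^2/2.$$
By Lemma 1, the expected cost inside $R$ is at most
$$\theta\sum_sy_s\big(c_{l_s}(A_s)+w(A_s,R\setminus A_s)\big)+\sum_{u\in R}\mu_R(u)\Big(1-\theta q_u+\frac{\theta^2}2\Big)\le\mu_R(R)-\frac{\Gamma^2}{2B}.$$

Now add to $\mu_R(R)$ all costs that are not inside $R$, and average over Step 1. Object $u$ contributes $\bar c_u$. A pair at distance $d$ meets a star that rings by time 1 with probability $q=1-e^{-1-d/2}\ge1/2$. Per unit of weight, it therefore contributes at most
$$q\,\frac{d}{1+d/2}+(1-q)d=d-\frac{qd^2}{2+d}\le d-\frac{d^2}8.$$
The lemma follows because $\mathbb E[\Gamma^2]\ge G^2$. □

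We need a condition under which $G$ and $Q$ cannot both be small. For a map $F:P\to\mathbb R^{\mathcal S}$, write
$$d_F(u,v)=\|F(u)-F(v)\|,\qquad \operatorname{len}(F)=\sum_{uv}w_{uv}d_F(u,v).$$
Call $F$ an *$r$-perturbation* if $\|F(u)-\chi(u)\|\le r$ for all $u$. Let $\tau=(\ln n)^{-4}$. The cover is *rigid* if every $\tau$-perturbation $F$ has $\operatorname{len}(F)\ge\tau B$.

We will show that small $G$ and $Q$ produce a perturbation of small length. Suppose that a star $s$ nearly agrees, on a cluster of objects, with a star that has already rung. Little of $s$ remains in that cluster, so it is cheap to discard it. If discarding gains nothing, then most of the boundary of $s$ in the cluster is hidden inside similar stars. We can then shorten the boundary by replacing these stars with an average of their pairwise unions. The next lemma makes this precise.

LEMMA 3. *Let $P$ be partitioned into clusters, let $N\geq1$, and let $0<p\le1$. For each cluster $C$, let $Z_C$ be a nonempty set of at most $N$ objects. Put*
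$$\eta(u)=\min_{z\in Z_C}d(u,z)\quad(u\in C),\qquad \Lambda_C=\sum_{u\in C}\eta(u)\big(w(\{u\},P\setminus C)+\mu(u)\big).$$
*There is a map $F'$ with $\|F'(u)-\chi(u)\|\le3\eta(u)+2^Np$ for all $u$, such that for all numbers $\beta_C\in[0,1]$,*
$$\sum_C\beta_C\sum_{uv\subseteq C}w_{uv}d_{F'}(u,v)\le32\sum_C\beta_C\Lambda_C+\frac{32G+Q}{p}.$$

PROOF. For each cluster $C$, divide the stars into at most $2^N$ *types* according to the set $U_s\cap Z_C$. A type $T$ is *heavy* if $y(T)\ge p$. For $u,v\in C$, consider the following fractions of the weight of $T$:

- $f_T(u)$, for the stars containing $u$;
- $b_T(uv)$, for the stars containing exactly one of $u,v$;
- $o_T(uv)$, for the stars containing neither.

Let $z\in Z_C$. All stars of a type agree on $z$, so $T$ contributes either $y(T)f_T(u)$ or $y(T)(1-f_T(u))$ to $d(u,z)$. Hence
$$\sum_Ty(T)f_T(u)(1-f_T(u))\le\eta(u).\tag{2}$$

*The map.* Let $u\in C$, and let $s$ have type $T$ on $C$. Set $F'(u)_s=1-(1-f_T(u))^2$ if $T$ is heavy, and $F'(u)_s=0$ otherwise. With $f=f_T(u)$, a heavy type contributes
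$$y(T)\big(f(1-f)^2+(1-f)(2f-f^2)\big)\le3y(T)f(1-f)$$
to $\|F'(u)-\chi(u)\|$. The other types contribute at most $2^Np$ in total. So (2) gives the first assertion.

For $u,v\in C$ and $s$ in a heavy type $T$,
$$|F'(u)_s-F'(v)_s|=|f_T(u)-f_T(v)|\,(2-f_T(u)-f_T(v))\le b_T(uv)\big(2o_T(uv)+b_T(uv)\big).$$
Since $\sum_Ty(T)b_T(uv)=d(u,v)$, we have $\sum_{T\text{ heavy}}y(T)b_T(uv)^2\le d(u,v)^2/p$. Therefore
$$\sum_{uv\subseteq C}w_{uv}d_{F'}(u,v)\le2I_C+\frac1p\sum_{uv\subseteq C}w_{uv}d(u,v)^2,\tag{3}$$
where
$$I_C=\sum_{T\text{ heavy}}y(T)\sum_{uv\subseteq C}w_{uv}\,b_T(uv)\,o_T(uv).$$

*The gain.* We claim that every family $\mathcal C$ of clusters satisfies
$$G\ge p\sum_{C\in\mathcal C}\big(I_C/16-\Lambda_C\big).\tag{4}$$
For $C\in\mathcal C$ and a heavy type $T$ of $C$, let $E_{C,T}$ be the event that some star of $T$ rings by time $p/y(T)\le1$ in Step 1. When it occurs, call $C$ *active* for all $s\in T$.

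Let $D_s$ be the part of $U_s\cap R$ that lies in clusters active for $s$, and let $K_s=(U_s\cap R)\setminus D_s$. Then
$$\operatorname{gain}_s(K_s)-\operatorname{gain}_s(U_s\cap R)=w(D_s,R\setminus U_s)-w(D_s,K_s)-\mu_R(D_s)+c_{l_s}(D_s).$$
By (1), $\sum_sy_s\operatorname{gain}_s(U_s\cap R)=0$. As $A_s$ is at least as good as $K_s$,
$$\Gamma\ge\sum_sy_s\,w(D_s,R\setminus U_s)-\sum_sy_s\big(w(D_s,K_s)+\mu(D_s)\big).\tag{5}$$

For $u,v\in C$, independence of the clocks gives
$$\Pr[E_{C,T}\text{ and }u,v\in R]=e^{-1-d(u,v)/2}\big(1-e^{-p\,o_T(uv)}\big)\ge p\,o_T(uv)/16,\tag{6}$$
$$\Pr[E_{C,T}\text{ and }u\in R]=e^{-1}\big(1-e^{-p(1-f_T(u))}\big)\le p\,(1-f_T(u)).\tag{7}$$
In (6) we used $1-e^{-x}\ge x/2$ on $[0,1]$ and $e^2<8$.

The term $w(D_s,R\setminus U_s)$ counts every pair that lies in $R$, lies in one cluster active for $s$, and has exactly one object in $U_s$. By (6), the first sum in (5) has expectation at least $p\sum_{C\in\mathcal C}I_C/16$.

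The set $K_s$ avoids the clusters active for $s$. So each $u\in D_s\cap C$ adds at most $w(\{u\},P\setminus C)+\mu(u)$ to $w(D_s,K_s)+\mu(D_s)$. By (7) and (2), $\sum_sy_s\Pr[u\in D_s]\le p\,\eta(u)$. Thus the second sum in (5) has expectation at most $p\sum_{C\in\mathcal C}\Lambda_C$. This proves (4).

Applying (4) to the clusters with $I_C>16\Lambda_C$ gives $\sum_C\beta_C(I_C-16\Lambda_C)\le16G/p$. Together with (3), this proves the lemma. □

The clusters will come from the following partition of Călinescu et al. [2005], with the analysis of Fakcharoenphol et al. [2004]. We recall its short proof.

LEMMA 4. *Let $\delta$ be a pseudometric on $P$ and let $\Delta>0$. There is a random partition into clusters of $\delta$-diameter at most $\Delta$ such that, whenever $\delta(u,v)\le\Delta/8$,*
$$\Pr[u,v\text{ lie in different clusters}]\le\frac{4\delta(u,v)}\Delta\,\ln\frac{|\{z:\delta(u,z)\le\Delta\}|}{|\{z:\delta(u,z)\le\Delta/8\}|}.$$

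PROOF. Choose a uniform radius $t\in[\Delta/4,\Delta/2]$ and a uniform order of $P$. Assign each object to the first object within distance $t$ of it.

List the objects as $z_1,z_2,\dots$ by nondecreasing distance from $\{u,v\}$. If $u,v$ are separated, some $z_i$ is within $t$ of exactly one of them and precedes $z_1,\dots,z_{i-1}$ in the random order. For a given $i$, this has probability at most $4\delta(u,v)/(i\Delta)$. It also requires $\Delta/8<\delta(z_i,\{u,v\})\le\Delta/2$. So $i$ exceeds the size of the smaller ball in the statement and is at most the size of the larger one. Summing over these $i$ gives the bound. □

We now fix the parameters
$$h=\tfrac12\ln\ln n,\qquad N=e^h=\sqrt{\ln n},\qquad \xi=\frac{2\ln h}h,$$
and assume that $n$ is so large that $h\ge576^2$. Let $V(u,r)$ be the number of objects $v$ with $d(u,v)\le r$. Define the potential
$$\Psi_r(F)=\sum_{(u,v)}w_{uv}\,V(u,r)^{-\xi}\,d_F(u,v),$$
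where the sum is over ordered pairs. We reduce it by passing to a larger scale. Where balls grow slowly, there are few types and Lemma 3 is effective. Where they grow quickly, the factor $V(u,r)^{-\xi}$ drops.

LEMMA 5. *Let $0<r\le1$ and $r'=7h^2r$. For every $r$-perturbation $F$, there is an $r'$-perturbation $F'$ with*
$$\Psi_{r'}(F')\le h^{-1/2}\,\Psi_r(F)+20r'B+400\cdot2^N\,\frac{G+Q}r.$$

PROOF. Put $\Delta=h^2r$, so that $r'=7\Delta$. Let
$$g(u)=V(u,3\Delta)/V(u,r),\qquad a(u)=V(u,3\Delta)^{-\xi}.$$
Call $u$ *slow* if $g(u)\le N$. Set $\bar\eta(u)=2r$ if $u$ is slow, and $\bar\eta(u)=2\Delta$ otherwise. Then
$$\bar\eta(u)\,g(u)^{-\xi}\ln g(u)\le2\Delta/h.\tag{8}$$
For slow $u$, this holds because $\ln g(u)\le h$. For the other objects, it holds because $x^{-\xi}\ln x$ decreases for $x\ge N$ and equals $1/h$ at $x=N$.

Call a pair *short* if $d(u,v)\le r$, and *long* otherwise. The long ordered pairs have total weight at most $2Q/r^2$.

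*The clusters.* Apply Lemma 4 to $d_F$ and $\Delta$. Since $|d_F-d|\le2r$, the clusters have $d$-diameter at most $2\Delta$. A short pair has $d_F(u,v)\le3r\le\Delta/8$, and the ratio of ball sizes in Lemma 4 is at most $g(u)$. So the pair is separated with probability at most $4d_F(u,v)\ln g(u)/\Delta$. Let
$$X=\sum_{(u,v)\text{ separated}}w_{uv}\,a(u)\,\bar\eta(u).$$
We bound $\mathbb E[X]$ using (8) on the short pairs and $a(u)\bar\eta(u)\le2\Delta$ on the long ones. This lets us fix a partition with
$$X\le\frac8h\Psi_r(F)+\frac{4\Delta Q}{r^2}.\tag{9}$$

In each cluster $C$, let $Z_C$ be a maximal set of slow objects at pairwise $d$-distance more than $2r$. If $C$ has no slow object, let $Z_C$ be any one of its objects.

In the first case, choose $z_0\in Z_C$ minimizing $V(z_0,r)$. The balls of radius $r$ around the objects of $Z_C$ are disjoint and lie within distance $3\Delta$ of $z_0$. Hence $|Z_C|\le g(z_0)\le N$. In both cases $\eta(u)\le\bar\eta(u)$ for all $u\in C$.

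Lemma 3 with $p=2^{-N}r$ now gives a map $F'$ with
$$\|F'(u)-\chi(u)\|\le3\bar\eta(u)+r\le r'.$$

*The potential.* By inclusion of balls,
$$V(v,r')^{-\xi}\le a(u)\quad\text{whenever }d(u,v)\le2\Delta.\tag{10}$$
We split the ordered pairs in $\Psi_{r'}(F')$ into three groups.

For the pairs inside clusters, take $\beta_C=\min_{u\in C}a(u)$. Then $\sum_C\beta_C\Lambda_C\le X+2\Delta B$. By (10) and Lemma 3, these pairs contribute at most
$$64X+128\Delta B+64\cdot2^N(G+Q)/r.$$

A separated short pair has
$$d_{F'}(u,v)\le3r+3\bar\eta(u)+3\bar\eta(v)\le4\bar\eta(u)+4\bar\eta(v).$$
By (10), its coefficient $V(u,r')^{-\xi}$ is at most $\min\{a(u),a(v)\}$. These pairs contribute at most $8X$.

A separated long pair has $d_{F'}(u,v)\le d(u,v)+14\Delta\le15\Delta\,d(u,v)^2/r^2$. These pairs contribute at most $30\Delta Q/r^2$.

Adding the three bounds and using (9), we obtain
$$\Psi_{r'}(F')\le\frac{576}h\Psi_r(F)+128\Delta B+64\cdot2^N\frac{G+Q}r+\frac{318h^2Q}r.$$
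The lemma follows from $576/h\le h^{-1/2}$ and $h^2\le2^N$. □

THEOREM 6. *For all sufficiently large $n$, if $y$ is a rigid cover of value $B>0$, then the expected cost of* TRIM$(y)$ *is at most $(1-n^{-35\xi})B$.*

PROOF. We use throughout that $n^\xi$ eventually exceeds every fixed power of $2^N$ and of $\ln n$. Let
$$\sigma=n^{-2\xi},\qquad J=\left\lceil\frac{2\ln(1/\sigma)}{\ln h}\right\rceil,\qquad r_j=\sigma\,(7h^2)^{j-J}\quad(0\le j\le J).$$
Then $h^{-J/2}\le\sigma$ and $r_0\ge\sigma h^{-3J}\ge\sigma^7h^{-3}$.

The map $\chi$ is an $r_0$-perturbation with $\Psi_{r_0}(\chi)\le2B$. Applying Lemma 5 at the scales $r_0,\dots,r_{J-1}$, and using $h^{-1/2}\le1/2$, gives a $\sigma$-perturbation $F$ with
$$\Psi_\sigma(F)\le42\sigma B+800\cdot2^N(G+Q)/r_0.$$
Since $\sigma\le\tau$ and $V(u,\sigma)\le n$, rigidity gives
$$\Psi_\sigma(F)\ge2n^{-\xi}\operatorname{len}(F)\ge2n^{-\xi}\tau B\ge43\sigma B.$$
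Therefore
$$G+Q\ge\frac{\sigma^8B}{800\,h^3\,2^N}\ge n^{-17\xi}B.$$
One of $G,Q$ is at least half of this bound. So $Q/8+G^2/(2B)\ge n^{-34\xi}B/16\ge n^{-35\xi}B$, and Lemma 2 completes the proof. □

## 3. THE ALGORITHM FOR THE UNIFORM METRIC LABELING PROBLEM

The algorithm divides the objects into well-connected pieces. If an optimum labeling is nearly constant on the pieces, one star per piece gives a good solution. Otherwise we can build a rigid cover.

Our covers consist of level sets. Suppose that we have nonnegative functions $q_1,q_2,\dots$ on $P$, finitely many, that sum to 1 and each carry a label. Turn each nonempty set $\{u:q_j(u)>t\}$ into a star with the label of $q_j$. Its weight is the length of the interval of values $t>0$ that produce it. The result is a cover with at most $n$ stars per function, and
$$d(u,v)=\sum_j|q_j(u)-q_j(v)|.\tag{11}$$

We start with the standard relaxation, with its separation term doubled:
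$$\text{minimize }\sum_{u,l}c_{ul}x_{ul}+\sum_{uv}w_{uv}\sum_l|x_{ul}-x_{vl}|\quad\text{s.t. }\sum_lx_{ul}=1\ \ \forall u,\quad x\ge0.\tag{12}$$
Let $M$ be its optimum value. The level sets of an optimum solution form a cover $y^0$ of value $M$. Lemma 1 and the feasibility of integral labelings give
$$\mathrm{OPT}\le M\le2\,\mathrm{OPT}.$$
If $M=0$, then KT$(y^0,P)$ is optimal, so we assume $M>0$. By Lemma 1, every cover then has positive value.

Let $\mu^0$ be the function $\mu$ of $y^0$, and put $\pi(u)=\mu^0(u)+M/n$. Thus $\pi(P)=2M$. A partition of $P$ into pieces $P_1,\dots,P_k$ is *$\nu$-expanding* if the pairs in different pieces have total weight at most $M/16$, and
$$w(U,P_i\setminus U)\ge\nu\,\frac{\pi(U)\,\pi(P_i\setminus U)}{\pi(P_i)}\quad\text{for all }i\text{ and }U\subseteq P_i.\tag{13}$$
Given such a partition, the *spread* of a pseudometric $\delta$ is
$$D(\delta)=\sum_i\sum_{uv\subseteq P_i}\frac{\pi(u)\pi(v)}{\pi(P_i)}\,\delta(u,v).$$
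The coefficients in this sum total at most $\pi(P)/2=M$.

Figure 2 gives the algorithm. The subroutines of Steps 2 and 5 are described in Subsection 3.2. Step 3 takes one minimum cut for each piece and label.

> ALGORITHM TUL$(L,P,c,w)$
>
> 1. Solve (12), and compute $y^0$ and $\pi$.
> 2. Find a $\nu$-expanding partition $P_1,\dots,P_k$ with $\nu=\Omega(1/\log^2n)$.
> 3. For each $i$, find $l_i\in L$ and $U_i\subseteq P_i$ minimizing $c_{l_i}(U_i)+w(U_i,P_i\setminus U_i)+\pi(P_i\setminus U_i)$.
> 4. Form $\phi_1$ by giving label $l_i$ to each $U_i$ and applying KT$(y^0,P\setminus\bigcup_iU_i)$.
> 5. Run $\mathcal A_{\rm RC}$. If it returns no cover, return $\phi_1$.
> 6. Let $y$ be its cover and $\phi_2=$ TRIM$(y)$. Return the cheaper of $\phi_1,\phi_2$.

Fig. 2. Trimming algorithm for the UMLP.

### 3.1 Analysis of the Algorithm

Fix an optimum labeling $\phi^*$. Let $\delta^*(u,v)$ be 1 if $\phi^*(u)\ne\phi^*(v)$, and 0 otherwise.

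LEMMA 7. *If $D(\delta^*)\le M/8$, then the expected cost of $\phi_1$ is at most $\frac{13}8\mathrm{OPT}$.*

PROOF. By Lemma 1, the expected cost inside $P\setminus\bigcup_iU_i$ is at most $\sum_i\pi(P_i\setminus U_i)$. So the expected cost of $\phi_1$ is at most $M/16$ plus the sum of the minima in Step 3.

Among the label classes of $\phi^*$ restricted to $P_i$, let $O_i$ have the largest $\pi$-weight. Every object of $P_i$ is separated by $\phi^*$ from objects of $P_i$ of total weight at least $\pi(P_i\setminus O_i)$. Hence
$$\sum_i\pi(P_i\setminus O_i)\le2D(\delta^*)\le M/4.$$
The sets $O_i$, with their labels, are candidates in Step 3. So the minima sum to at most $\mathrm{OPT}+M/4$. The total is at most $\mathrm{OPT}+5M/16\le\frac{13}8\mathrm{OPT}$. □

THEOREM 8. *Let $n$ be sufficiently large. Suppose that, whenever $D(\delta^*)>M/8$, algorithm $\mathcal A_{\rm RC}$ returns a cover of value at most $2\,\mathrm{OPT}$ that is rigid with probability at least $1/2$. Then the expected cost of* TUL *is at most $(2-n^{-35\xi})\mathrm{OPT}$.*

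PROOF. If $D(\delta^*)\le M/8$, apply Lemma 7. Otherwise, condition on the cover $y$. The expected cost of $\phi_2$ is always at most $2\,\mathrm{OPT}$, by Lemma 2. When $y$ is rigid, it is at most $2(1-n^{-35\xi})\mathrm{OPT}$, by Theorem 6. Averaging over $y$ gives the bound. □

### 3.2 The Partition and Algorithm $\mathcal A_{\rm RC}$

We use two published results.

- *Sparsest cuts* [Leighton and Rao 1999]. Given nonnegative edge weights $w$ and positive vertex weights $\pi$ on a set $W$ of at most $n$ vertices, one can find in polynomial time a nonempty proper subset $U$ that minimizes $w(U,W\setminus U)/(\pi(U)\pi(W\setminus U))$ within a factor $O(\log n)$.
- *Embeddings* [Bourgain 1985; Linial et al. 1995]. For some $\kappa=O(\log n)$, given a pseudometric $\rho$ on $n+1$ points, one can sample in polynomial time a set $Z$ of points such that $\mathbb E\,|\rho(u,Z)-\rho(v,Z)|\ge\rho(u,v)/\kappa$ for all $u,v$. Here $\rho(u,Z)$ is the distance from $u$ to $Z$, taken to be 0 if $Z$ is empty.

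LEMMA 9. *A $\nu$-expanding partition with $\nu=\Omega(1/\log^2n)$ can be found in polynomial time.*

PROOF. Let $\nu_0=1/(32\log_2(2n))$, and start with the single piece $P$. Compute an approximate sparsest cut $U$ of each piece $W$ with at least two objects. Split the piece, and recurse, if
$$w(U,W\setminus U)\le\nu_0\,\pi(U)\pi(W\setminus U)/\pi(W).$$
The final pieces satisfy (13) with $\nu=\nu_0/O(\log n)$.

Each split costs at most $\nu_0$ times the $\pi$-weight of its lighter side. Since $\pi(u)\ge\pi(P)/(2n)$, an object is on the lighter side at most $\log_2(2n)$ times. The splits therefore cost at most $\nu_0\cdot2M\log_2(2n)=M/16$. □

Algorithm $\mathcal A_{\rm RC}$ adds a point $*$ to $P$ and solves the following linear program of polynomial size:
$$\begin{aligned}
\text{minimize}\quad&\sum_{u,l}c_{ul}x_{ul}+\sum_{uv}w_{uv}\sum_l\rho_l(u,v)\\
\text{s.t.}\quad&\rho_l\text{ is a pseudometric on }P\cup\{*\}&&\forall l\\
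&\rho_l(u,*)=x_{ul}&&\forall u,l\\
&\textstyle\sum_lx_{ul}=1&&\forall u\\
&\textstyle\sum_lD(\rho_l)\ge M/4.
\end{aligned}\tag{14}$$
If (14) is infeasible, it returns no cover. Otherwise, for each label $l$, it draws $\lceil2\kappa\ln(2m)\rceil$ independent sets $Z$ from the embedding of $\rho_l$. Each set defines a function
$$\psi(u)=\rho_l(u,Z)-\rho_l(*,Z).$$
Let $\psi_l$ be the function for which the pseudometric $|\psi(u)-\psi(v)|$ has the largest spread. By the triangle inequality,
$$|\psi_l(u)|\le x_{ul},\qquad|\psi_l(u)-\psi_l(v)|\le\rho_l(u,v),\qquad|x_{ul}-x_{vl}|\le\rho_l(u,v).\tag{15}$$
Thus the $2m$ functions $u\mapsto(x_{ul}\pm\psi_l(u))/2$ are nonnegative and sum to 1. The algorithm gives each its label $l$ and returns the cover formed by their level sets.

LEMMA 10. *If $n$ is sufficiently large and $D(\delta^*)>M/8$, then $\mathcal A_{\rm RC}$ returns a cover of value $B\le2\,\mathrm{OPT}$. This cover is rigid with probability at least $1/2$.*

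PROOF. Take for $x$ the indicator of $\phi^*$, with $\rho_l(u,v)=|x_{ul}-x_{vl}|$ and $\rho_l(u,*)=x_{ul}$. Then $\sum_l\rho_l=2\delta^*$ on $P$. So (14) is feasible, with value at most $2\,\mathrm{OPT}$.

Now let $(x,\rho)$ be the computed solution. By (11) and the identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$, the cover has
$$d(u,v)=\sum_l\max\big\{|x_{ul}-x_{vl}|,\ |\psi_l(u)-\psi_l(v)|\big\}.\tag{16}$$
By (15), $d\le\sum_l\rho_l$. Also $\bar c_u=\sum_lc_{ul}x_{ul}$. Hence $B\le2\,\mathrm{OPT}\le2M$.

The spread of one sample for label $l$ is at most $D(\rho_l)$, and its mean is at least $D(\rho_l)/\kappa$. So it is at least $D(\rho_l)/(2\kappa)$ with probability at least $1/(2\kappa)$. By a union bound, with probability at least $1/2$ every $\psi_l$ reaches this value. In that event, (16) gives $D(d)\ge M/(8\kappa)$.

Assume this event, and let $F$ be a $\tau$-perturbation. For large $n$,
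$$D(d_F)\ge D(d)-2\tau M\ge M/(16\kappa).$$
Being an $\ell_1$ pseudometric, $d_F$ is a nonnegative combination of cut pseudometrics. Applying (13) to each cut and each piece gives
$$\operatorname{len}(F)\ge\nu D(d_F)\ge\frac{\nu B}{32\kappa}\ge\tau B,$$
because $\nu/\kappa=\Omega(1/\log^3n)$ and $\tau=(\ln n)^{-4}$. □

THEOREM 11. *There is a randomized polynomial-time algorithm for the UMLP that, for all $n$ above an absolute constant and every number of labels, returns a labeling of expected cost at most*
$$\Big(2-n^{-140\,\ln\ln\ln n/\ln\ln n}\Big)\,\mathrm{OPT}.$$

PROOF. Theorem 8 and Lemmas 9 and 10 give the factor $2-n^{-35\xi}$, where
$$35\xi=\frac{140(\ln\ln\ln n-\ln2)}{\ln\ln n}.$$
The covers have at most $2mn$ stars, so every step of TUL takes polynomial time. With polynomially many random bits, the random choices can be simulated with exponentially small error. The slack provided by the term $\ln2$ absorbs this error. □

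### 3.3 The Approximation Factor Is Below the Integrality Gap

The standard relaxation is (12) with a coefficient $1/2$ on the separation term. We recall the example of Kleinberg and Tardos [2002].

FACT 12. *For every $n\ge2$, the standard relaxation has integrality gap at least $2-2/n$ on instances with $n$ objects.*

PROOF. Let $P=L=\{1,\dots,n\}$ and let all separation costs be 1. Set $c_{uu}=n$ and all other assignment costs to 0. A constant labeling costs $n$, and any other labeling separates at least $n-1$ pairs. The fractional solution with $x_{ul}=1/(n-1)$ for $l\ne u$ costs $n/2$. □

So no rounding that is compared only with the standard relaxation can prove Theorem 11. Our analysis uses the integral optimum in Lemma 7, which settles the case where that optimum violates the spreading constraint of (14).

By the reduction of Manokaran et al. [2008], the same examples make every constant factor below 2 NP-hard under the Unique Games Conjecture. A proof of that conjecture has recently been announced [OpenAI 2026]. None of our proofs depends on it.

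## 4. CONCLUDING REMARKS

We have shown that the UMLP has a randomized polynomial-time algorithm with expected factor $2-n^{-o(1)}$, for any number of labels. The constants in the analysis are very large, and we make no claim about practical performance.

The size of the gain is limited by the $2^N$ types in Lemma 3, which force $N$ to stay below $\log n$. We do not know whether a factor $2-1/\operatorname{polylog}n$ is possible. We also leave open whether a greedy algorithm, without linear programming, can attain the factor of Theorem 11.
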